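\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dv}{\mathop{\rm div}\nolimits}
\newcommand{\din}{\delta^{\rm in}}
\newcommand{\dout}{\delta^{\rm out}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\bf Proof}~}{\qed\medskip}

\begin{document}

\title{On Half-Integer Multicommodity Flows\\ in Directed Networks with Symmetric Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a directed graph on $n$ vertices with given pairs of terminals. A
\emph{round trip} for a pair $\{s,t\}$ is the union of a path from $s$ to $t$
and a path from $t$ to $s$. Let $\tau$ be the maximum value of a fractional
packing of round trips under unit vertex capacities. Rounding such packings
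with constant congestion and polylogarithmic loss was known to be possible in
planar and minor-free digraphs.

We show that in every digraph, $\tau/(\log n)^{O(1)}$ of the pairs have round
trips such that each vertex belongs to at most two of them. Two cannot be
replaced by one. The main ingredient is that every well-linked set of $k$
vertices contains $k/(\log k)^{O(1)}$ vertices among which any disjoint pairs
can be joined in this way. We also show that directed treewidth
$t^2(\log t)^{O(1)}$ forces a bramble of size $t$ and congestion two, which is
optimal up to the logarithmic factor. The results are existential; we do not
give a polynomial algorithm.
\end{abstract}

\section{Introduction}

\subsection{Multiflows in directed networks}

The vertex and arc sets of a digraph $G$ are denoted by $VG$ and $AG$. For
$X\subseteq VG$, the arcs leaving and entering $X$ form the sets $\dout(X)$ and
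$\din(X)$, and $d(X):=|\dout(X)|+|\din(X)|$. The same count in an induced
subgraph $G[Q]$ is written as $d_Q(X)$. The number of arcs between disjoint
sets $X$ and $Y$, in either direction, is $e(X,Y)$. Functions are extended to
sets by summation, and $\dv g(v):=g(\dout(v))-g(\din(v))$. A \emph{circulation}
is a function on arcs, of any signs, with zero divergence. The
\emph{congestion} of a family of subgraphs is the maximum number of its members
containing one vertex. Logarithms are binary.

Exact integrality theorems for directed multiflows are scarce. In an inner
Eulerian network there is an integer maximum free multiflow (Lomonosov,
Frank~\cite{Fr}). Hirai and Koichi~\cite{HK} extended this to tree-induced
weights, under suitable Eulerian conditions, and determined the weights for
which the denominators are unbounded. Babenko and Karzanov~\cite{BK} gave a
combinatorial proof and algorithm for the tree-induced case.

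Beyond these cases one asks how much is lost by requiring a small denominator.
In undirected networks with edge capacities, half-integer multiflows lose only
a polylogarithmic factor. This was proved by Chuzhoy and Li~\cite{CL}, after
Chuzhoy~\cite{Ch} had done so for a larger constant. In digraphs with arbitrary
demands the loss is polynomial for every fixed denominator~\cite{CGKT}.

\subsection{Symmetric demands}

Chekuri and Ene~\cite{CE} proposed to keep the digraph arbitrary and to make
the demands symmetric. A \emph{round trip} for a pair $\{s,t\}$ of distinct
vertices is the union of an $s$--$t$ path and a $t$--$s$ path. The
\emph{symmetric multiflow problem} is:
\begin{description}
\item[(SMF)] \emph{Given a digraph $G$ and a set of pairs, assign nonnegative
weights of maximum sum to round trips for these pairs so that the round trips
containing any one vertex have total weight at most~$1$.}
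\end{description}
Constant congestion with polylogarithmic loss was achieved for planar digraphs
by Chekuri, Ene, and Pilipczuk~\cite{CEP}, and for minor-free ones by
Carpenter, Salmasi, and Sidiropoulos~\cite{CSS}. General digraphs were left
open; see the discussion in~\cite{MMPRS}. We prove the following.

\begin{theorem}\label{th:gap}
Let $G$ be a digraph on $n\ge4$ vertices, and let $\tau$ be the optimal value
of \textbf{SMF}. Then at least $\tau/(\log n)^{O(1)}$ distinct pairs have round
trips that form a family of congestion at most~$2$.
\end{theorem}

So \textbf{SMF} has a half-integer solution within a polylogarithmic factor of
the optimum. Integer solutions can lose a factor $\Omega(\sqrt n)$, as pairwise
crossing pairs on the boundary of a bidirected grid show. Note that congestion
counts round trips: the two paths of one round trip may overlap.

\subsection{Well-linked sets}

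Let $\gamma$ be a positive integer. A set $T\subseteq VG$ is
\emph{$\gamma$-well-linked} if any two disjoint sets $A,B\subseteq T$ of equal
size can be paired off by directed paths from $A$ to $B$ of congestion at most
$\gamma$. The pairing is not prescribed. Our main result says that it can be
prescribed on a nearly linear subset.

\begin{theorem}\label{th:main}
There is a constant $C$ with the following property. Let $T$ be a
$\gamma$-well-linked set of $k\ge4$ vertices in a digraph, and put
$k':=k/(\gamma\log k)^C$.
\begin{enumerate}
\item[\rm(i)] There is $S\subseteq T$ with $|S|\ge k'$ such that any disjoint
subsets $S_1,\dots,S_m$ of $S$, each of size at least two, are contained in
strongly connected subgraphs $G_1,\dots,G_m$ of congestion at most~$2$.
\item[\rm(ii)] If $T$ is partitioned into pairs, then at least $k'$ of the
pairs have round trips of congestion at most~$2$.
\item[\rm(iii)] There are at least $\sqrt{k'}$ pairwise intersecting strongly
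connected subgraphs of congestion at most~$2$.
\end{enumerate}
\end{theorem}

In the usual terminology, (i) gives a \emph{crossbar} and (iii) a
\emph{bramble}. A digraph of directed treewidth $k$ has a $1$-well-linked set
of size $\Omega(k)$~\cite{Re}. Hence directed treewidth $t^2(\log t)^{O(1)}$
forces a bramble of size $t$ and congestion~$2$. The exponent $2$ cannot be
lowered~\cite{GM}. Masa\v{r}\'{\i}k et al.~\cite{MPRS} obtained congestion $8$
from treewidth $O(t^{48}\log^{13}t)$, and asked both for congestion $2$ and for
a nearly quadratic bound. Polynomial bounds are now known for congestion
$2$~\cite{CLNS} and for the directed grid theorem (see~\cite{CILNS}).
Theorem~\ref{th:gap}, however, needs a nearly linear bound.

\medskip
The proof is given in Section~\ref{sec:constr}. We pass to an Eulerian network
with small capacities $y$ and divide it into regions. In a region, a flow $f$
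that ignores arc directions is simulated by the two directed flows $y/2\pm f$.
This device goes back to two-commodity flows~\cite{RW}; compare the
two-terminal step of~\cite{BK}. We then reroute each of the two flows so that
it has very few branching vertices (Lemma~\ref{lm:sparse}). Each flow will
account for one unit of congestion. The plan of playing the cut-matching game
of~\cite{KRV} in disjoint parts of the graph, on connected subgraphs that meet
all the parts, comes from the undirected theory~\cite{RZ,Ch,CL}.
Lemma~\ref{lm:part} uses extremal choices that we do not compute efficiently,
and no polynomial algorithm is claimed.

\section{Construction}\label{sec:constr}

Let $G,T,k,\gamma$ be as in Theorem~\ref{th:main}. We may assume that $k$ is
even and that $T$ is partitioned into pairs. A quantity is \emph{moderate} if
its absolute value is at most $(\gamma\log k)^{O(1)}$, and \emph{large} if it
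is at least $k/(\gamma\log k)^{O(1)}$. All exponents are absolute constants. We
may assume that $k$ exceeds each moderate quantity below, since otherwise the
theorem is trivial. We use three known facts.

\begin{enumerate}
\item[(F1)] (Cut-matching game~\cite{KRV}.) Let $p\le k$ be even. In each round
we bisect a fixed $p$-element set, and an opponent gives a perfect matching
between the halves. There is a strategy such that after $r=O(\log^2k)$ rounds,
every set $X$ with $|X|\le p/2$ is left by at least $|X|/2$ matching edges.
\item[(F2)] (Product multiflows in digraphs~\cite{LR}.) Suppose that a digraph
on $N$ vertices satisfies $|\dout(X)|\ge\alpha\min\{|T'\cap X|,|T'-X|\}$ for
all $X$. Then one can send $1/|T'|$ units between all ordered pairs of $T'$
simultaneously, with load $O(\alpha^{-1}\log N)$ on each arc.
\item[(F3)] (A case of the Lov\'asz local lemma.) Consider finitely many
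events, each determined by at most two variables from an independent family.
Suppose that for each variable, the events involving it have total probability
at most $1/8$. Then all the events can be avoided.
\end{enumerate}

\subsection{Initial reductions}

Replace each vertex $v$ by an arc $(v^-,v^+)$, a binary in-tree collecting the
entering arcs at $v^-$, and a binary out-tree from $v^+$ to the leaving arcs.
Identify $s\in T$ with $s^-$. A nontrivial strongly connected subgraph that
meets the gadget of $v$ contains $(v^-,v^+)$. So it suffices to find the
required subgraphs in the new digraph, which satisfies
\begin{equation}\label{eq:wl}
\gamma\,|\dout(X)|\ge\min\{|T\cap X|,|T-X|\}\qquad\text{for all }X.
\end{equation}
Delete arcs for as long as \eqref{eq:wl} is preserved.

\begin{lemma}\label{lm:width}
For each probability measure $\nu$ on $VG$ with all values below $0.1$, there
is a set $X$ with $|\dout(X)|\le20k$ and $0.1\le\nu(X)\le0.9$.
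\end{lemma}

\begin{proof}
Suppose not. Then a union of two sets of measure below $0.1$ has measure below
$0.1$, provided that its out-degree is at most $20k$. Adding vertices one at a
time, we get $\nu(T)<0.1$. Among the supersets of $T$ of measure below $0.1$,
choose $Y^+$ of minimum out-degree, and maximal subject to this. Then
$|\dout(Y^+)|\le3k$. Define $Y^-$ in the same way for in-degrees.

Each arc leaves some set $X$ with
$\gamma(|\dout(X)|-1)<\min\{|T\cap X|,|T-X|\}$. Suppose that $\nu(X)<0.1$. If
$X\not\subseteq Y^+$, then $|\dout(X\cup Y^+)|>|\dout(Y^+)|$. Submodularity
gives $|\dout(X\cap Y^+)|<|\dout(X)|$, so $X\cap Y^+$ violates \eqref{eq:wl}.
Hence $X\subseteq Y^+$. Similarly, $VG-X\subseteq Y^-$ if $\nu(X)>0.9$.

Thus each arc has its tail in $Y^+$ or its head in $Y^-$. So
$VG-(Y^+\cup Y^-)$ has at most $6k$ non-isolated vertices, and its measure is
below $0.1$ too. This gives $\nu(VG)<0.3$, a contradiction.
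\end{proof}

Play the game (F1) on $T$. For a bisection $(A,B)$, use \eqref{eq:wl} to pair
off $A$ with $B$ by paths from $A$ to $B$, and also by paths from $B$ to $A$,
each family using an arc at most $\gamma$ times. The first family defines the
matching. All these paths add up to a circulation $x\le R:=2\gamma r$. Delete
the arcs on which $x$ vanishes. Now:
\begin{enumerate}
\item[(C1)] Each vertex is incident with at most three arcs.
\item[(C2)] $x$ is an integer circulation with $1\le x\le R$, and
$2R\,d(X)\ge\min\{|T\cap X|,|T-X|\}$ for all $X$.
\item[(C3)] The set $X$ in Lemma~\ref{lm:width} has $d(X)\le K:=40Rk$.
\end{enumerate}

\subsection{Sparse flows}

Let $g\ge0$ be a function on the arcs of a digraph obeying (C1), with
$\dv g=0$ outside a vertex set $M$. A \emph{fork} is a vertex outside $M$
incident with three arcs of the support of $g$. If the support is acyclic, then
$M$ and the forks cut it into directed paths, called \emph{wires}. On each wire
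$g$ is constant.

\begin{lemma}\label{lm:sparse}
Let $|M|=N\ge2$, and let $g$ take values in $\{0,\dots,\Lambda\}$. Then there
is a function with the same divergence and values in $\{0,\dots,2\Lambda\}$
whose support is acyclic and has $O(N\log(N\Lambda))$ forks.
\end{lemma}

We call it a \emph{sparse version} of $g$. Polynomial bounds of this kind occur
in network coding~\cite{LSB}, and the cycles used for \eqref{eq:acyc} resemble
the sawtooth cycles of~\cite{CKL}. The nearly linear bound is essential here.
\medskip

\begin{proof}
We work in rounds, during which the support only shrinks. Some wires get
\emph{released}; let $u$ be their number so far. A function is
\emph{admissible} if it has the required divergence, lies in $[0,2\Lambda]$ on
the arcs of released wires, and lies in $[0,\Lambda]$ elsewhere. At the start
of a round, replace $g$ by an extreme admissible function of minimal support
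within the current one. It is integer and its support is acyclic.

By extremality, the arcs whose values are not divisible by $\Lambda$ form a
forest. All its leaves are in $M$. So $M$ and the vertices of degree $3$ cut it
into fewer than $2N$ undirected paths, called \emph{strands}. Along a strand
the values, signed by direction, are congruent modulo $\Lambda$. Hence, when
flow is pushed along a part of a strand, all its arcs reach multiples of
$\Lambda$ at the same moment.

A fork is \emph{ordinary} if its values are $a,\Lambda-a,\Lambda$ with
$0<a<\Lambda$. Any other fork has degree $3$ in the forest or is an end of a
released wire, so there are at most $N+2u$ of these. A \emph{rung} is a wire of
value $\Lambda$ between two ordinary forks. Each end of a rung is interior to a
strand. We claim that
\begin{equation}\label{eq:acyc}
\text{the rungs form an acyclic digraph, without loops, on the strands.}
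\end{equation}
Otherwise some rungs and parts of distinct strands form a cycle on which the
rungs have the same direction. Push flow against this direction. The strand
arcs of the cycle adjacent to the rungs have values below $\Lambda$ and
decrease. Stop when one of them vanishes. No strand arc has passed a multiple
of $\Lambda$, so the function is admissible, contrary to minimality.

In the first round $g$ is a sum of at most $3N\Lambda$ paths. Each contains at
most $2N$ vertices that are in $M$ or are non-ordinary forks. By
\eqref{eq:acyc}, it has fewer than $2N$ rungs between two consecutive such
vertices. So initially there are $O(N^3\Lambda)$ forks.

Let $b$ be the current number of forks. We stop if $b<200(N+u)$. Otherwise
there are at least $(b-8(N+u))/2\ge b/3$ rungs. Put
$D:=\lfloor b/(48N)\rfloor$. Choose $4N$ rungs so that any two of their ends on
a common strand have at least $D-1$ ordinary forks between them. This can be
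done greedily, since the ends of one rung are on different strands and each
choice excludes at most $4D$ rungs. Release the chosen rungs. The parts of
strands between consecutive chosen ends are called \emph{segments}; there are
at least $6N$ of them. A segment is \emph{finished} if its values are divisible
by $\Lambda$.

While the chosen rungs and the unfinished segments contain an undirected cycle,
push flow around it until a segment becomes finished. The value of a chosen
rung is always the sum of two values in $[0,\Lambda]$, so admissibility is
kept. In the end, the unfinished segments form a forest on the $4N$ contracted
rungs. Thus at least $2N$ segments are finished. Each ordinary fork inside a
finished segment has lost an arc. So the round removes at least
$2N(D-1)\ge b/50$ forks and increases $u$ by $4N$. The process stops after
$O(\log(N\Lambda))$ rounds, and the bound follows.
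\end{proof}

\subsection{Partitioning step}

In this subsection arc directions are ignored. A set $Q$ with a weight
$\pi\colon Q\to[0,1]$ is \emph{$w$-solid} if $\pi(Q)\ge10w$ and
$$
\min\{\pi(X),\pi(Q-X)\}\le d_Q(X)\qquad\text{whenever }d_Q(X)<w.
$$
The next proof uses a weighted form of tangles~\cite{RS}, and covers similar to
the contracted graphs of~\cite{Ch}.

\begin{lemma}\label{lm:part}
There is a constant $c>0$ with the following property. If $(Q,\pi)$ is
$w$-solid and $w\ge1/c$, then $Q$ has a partition $(C_1,C_2,C_3)$ such that
$cw\le e(C_i,C_j)\le K$ for $i\ne j$, and each $C_i$ is $c^2w$-solid with the
weight $\pi_i(v):=c\,(\pi(v)+e(v,Q-C_i))$.
\end{lemma}

\begin{proof}
We work in $G[Q]$ and write $d$ for $d_Q$. Choose a probability measure $\nu$
on $Q$ and an integer $t$, as big as possible, such that:
\begin{enumerate}
\item[(a)] if $d(X)<t$, then $\nu(X)<0.1$ or $\nu(X)>0.9$;
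\item[(b)] if $d(X)<w/100$ and $\nu(X)<0.1$, then $\pi(X)\le d(X)$.
\end{enumerate}
The measure $\pi/\pi(Q)$ shows that $t\ge w$. By (a) and (b), single vertices
have measure below $0.1$. So $t\le K$ by (C3).

Call $X$ \emph{light} if $\nu(X)<0.1$. By (a), a union of two light sets is
light if its value of $d$ is below $t$. Put $\sigma:=t/100$, and call a light
set $P$ \emph{small} if $d(P)\le\sigma$. The \emph{volume} of a family of sets
$P$ is $\sum d(P)$. Let $m(U)$ be the minimum volume of a cover of $U$ by small
sets. Then $m$ is monotone and subadditive, and $m(Q)\ge t$. Since
$d(P-P')+d(P'-P)\le d(P)+d(P')$, a cover can be made disjoint without
increasing any $d(P)$.

\smallskip
\emph{Step 1: there is $U$ with $t\le m(U)\le16000t$ and $d(U)\le m(U)/100$.}
Let $m(U)\ge t$, and let $\beta$ be a nonnegative weight on $Q$. Then some $X$
satisfies
\begin{equation}\label{eq:half}
d(X)\le2t,\qquad\beta(X)\le0.9\beta(Q),\qquad m(U\cap X)\ge m(U)/2.
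\end{equation}
Indeed, we may assume that $\beta(Q)=1$. If $(\beta,2t)$ violates (a), take the
better side of the violating cut. Otherwise it violates (b) at some $X$. This
$X$ is not light for $\nu$, so $Q-X$ is small, and $X$ satisfies
\eqref{eq:half}.

Start with $U=Q$, and while $m(U)>16000t$, replace $U$ by $U\cap X$ twice. The
first time, take a disjoint optimal cover and put $\beta(v):=e(v,Q-P)$ for $v$
in a member $P$. Using the cheaper of $P$ and $P\cap X$ for each $P$, we get
$m(U\cap X)\le0.9m(U)+2t$. The second time, put $\beta(v):=e(v,Q-U)$ on the
current $U$. Together, the two replacements preserve $d(U)\le40t$, decrease
$m(U)$, and leave at least a quarter of it. The final $U$ is as required.

\smallskip
\emph{Step 2: a cover of $U$.} Let $\varepsilon>0$ be a small constant and
$\psi(z):=z+\varepsilon z^2/\sigma$. Take a disjoint cover of $U$ by small
sets, called \emph{parts}, that minimizes $\sum\psi(d(P))$. Its volume $\mu$
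lies between $m(U)$ and $2m(U)$, so $100\le\mu/\sigma=O(1)$. By minimality,
\begin{equation}\label{eq:closed}
d(X)\ge d(P)\qquad\text{for each part $P$ and each light }X\supseteq P.
\end{equation}
Also $d(P\cap U')\ge d(P)$ for $U'\supseteq U$, and hence
$d(U'\cup P)\le d(U')$. So at most $d(U)\le\mu/100$ edges leave the union of
the parts.

Call a part \emph{tiny} if $d(P)\le\sigma/100$ and \emph{big} if
$d(P)>\sigma/4$. Let $P$ be non-tiny, $X\subseteq P$, and
$a:=e(X,Q-P)\le a':=e(P-X,Q-P)$. Then
\begin{equation}\label{eq:inner}
d_P(X)\ge\varepsilon a/400.
\end{equation}
Indeed, if $d_P(X)\le a$, then $X$ and $P-X$ are small. As $\psi'\le2$ on
$[0,\sigma]$, minimality gives $4d_P(X)\ge2\varepsilon aa'/\sigma$.

Divide the non-big parts into $O(1)$ groups of volume at most $\sigma/2$. The
union of any two groups is small. Replacing their parts by this union does not
pay, so at most $\varepsilon\sigma/2$ edges join distinct parts in it. Fix
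$\varepsilon$ so that at most $\mu/100$ edges in all join distinct non-big
parts.

\smallskip
\emph{Step 3: two adjacent parts.} Let $\theta\le\sigma/1000$ be a sufficiently
small constant multiple of $\sigma$. We find non-tiny parts $P_1,P_2$ and a
union $Z$ of other parts, of volume at most $\min\{d(P_1),d(P_2)\}/4$, such
that $P_1$ and $P_2$ are joined by at least $\theta$ edge-disjoint paths with
all inner vertices in $Z$.

If $\theta$ edges join two non-tiny parts, take $Z=\emptyset$. Otherwise at
most $\mu/100$ edges join non-tiny parts. Call an edge \emph{good} if it joins
a tiny part to a big one. Of the $\mu$ edge ends counted by the volume, at most
$\mu/20$ belong to other edges; call these ends \emph{bad}. There are at least
$0.475\mu$ good edges. Divide the tiny parts into at most $21\mu/\sigma$ groups
of volume at most $\sigma/16$. For the union $Z$ of some group, the numbers
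$n_+$ of good edges and $n_-$ of bad ends at $Z$ satisfy
$n_+-n_-\ge\sigma/50$.

Suppose that no two big parts are joined by $\theta$ paths through $Z$. By
Menger's theorem, all such paths are destroyed by deleting $n_0=O(\theta)$
edges. The sets $X_P\subseteq Z$ still reachable from the big parts $P$ are
disjoint. By \eqref{eq:closed}, $e(X_P,P)\le d(X_P)-e(X_P,P)$. Summing over $P$
gives $n_+-n_0\le n_-+2n_0$, which is false for small $\theta/\sigma$.

\smallskip
\emph{Step 4: the partition.} Put $\zeta:=\theta/(6\sigma)$. Give cost $\zeta$
to the at most $3\sigma$ edges that leave $P_1\cup Z$ or $P_2$, and cost $1$ to
the others. Choose a partition $(C_1,C_2,C_3)$ with $P_1\subseteq C_1$,
$P_2\subseteq C_2$ and $C_1\cup C_2$ light, minimizing the cost of the crossing
edges. Comparison with $C_1=P_1\cup Z$, $C_2=P_2$ shows that at most $\theta/2$
edges of cost $1$ cross. So at most $4\sigma\le K$ edges cross. The paths from
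Step~3 give $e(C_1,C_2)\ge\theta/2$.

Let $X:=(C_1\cup C_2)-(P_2\cup Z)$. Applying \eqref{eq:closed} to
$X\supseteq P_1$ and to $X\cup P_2\supseteq P_2$, we get $d(X)\ge d(P_1)$ and
$e(X,P_2)\le d(X)/2$. Hence at least $d(P_1)/4$ edges join $X$ to $C_3-Z$.
Those not incident with $P_1$ have cost $1$. So $e(C_1,C_3)\ge\theta$.
Similarly, $e(C_2,C_3)\ge\theta$.

It remains to check solidity. Let $X\subseteq C_i$ with $a:=d_{C_i}(X)<c^2w$.
If a set $X'\subseteq C_i$ may be moved to either of the other two classes,
then minimality gives $e(X',Q-C_i)\le2d_{C_i}(X')/\zeta$. For $i=3$, one of $X$
and $C_3-X$ is light by (a), say $X$, and we take $X':=X$. For $i=1,2$, by
\eqref{eq:inner} we may assume, after complementing $X$ in $C_i$, that
$e(X\cap P_i,Q-P_i)=O(a)$. We then take $X':=X-P_i$, for which
$d_{C_i}(X')=O(a)$. In both cases $X$ is light and $e(X,Q-C_i)=O(a)$, with
constants independent of $c$. For small $c$, (b) yields
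$\pi(X)\le d(X)=O(a)$, so $\pi_i(X)\le a$. Also $\pi_i\le1$ and
$\pi_i(C_i)\ge c\theta\ge10c^2w$.
\end{proof}

By (C2), $VG$ is $k/(20R)$-solid with the weight $\one_T/(2R)$. Put
$$
L:=2r+1,\qquad h_1:=\lceil\log(L(4L+1))\rceil,\qquad
h_2:=\lceil\log(10(L+2)^2)\rceil.
$$
Apply Lemma~\ref{lm:part} recursively to depth $h:=1+h_1+h_2=O(\log\log k)$.
We obtain a \emph{hierarchy} of sets, in which each set above the bottom level
has three children. Note that $c^{-h}$ and $3^h$ are moderate.

The \emph{boundary} $\partial Q$ of a set $Q$ consists of its terminals and its
vertices with a neighbor outside $Q$. Call $Q$ \emph{linked} if, for a moderate
$\rho$,
$$
|\partial Q|\le\rho k\quad\text{and}\quad
\min\{|\partial Q\cap X|,|\partial Q-X|\}\le\rho\,d_Q(X)\ \text{ for all }X\subseteq Q.
$$
Call disjoint sets $Q,Q'$ \emph{adjacent} if $e(Q,Q')$ is large. Siblings in
the hierarchy are adjacent. Each set of the hierarchy is linked, because its
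weight is at least $c^h/(2R)$ on its boundary.

The union of moderately many disjoint linked sets with a connected adjacency
graph is linked as well. To see this, take a cut of the union with $a$ edges.
In each set, one side of the cut has at most $\rho a$ boundary vertices. If
these sides all agree, add up. If they disagree for adjacent $Q,Q'$, then
$e(Q,Q')\le(6\rho+1)a$. So $a$ is large, and the required inequality is
trivial.

\subsection{Basic step: one region}

We maintain a partition of $VG$ into moderately many linked \emph{regions}. A
\emph{layer} of a region $Q$ is the support of a sparse version of a moderate
flow in $G[Q]$, with $M=\partial Q$ and each wire regarded as one arc. Layers
of $Q$ are treated as disjoint outside $\partial Q$. A region is \emph{open},
\emph{half-open} or \emph{closed} if it has $0$, $1$ or $2$ layers,
respectively. Only open regions get subdivided.

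Let $H$ be the digraph formed by the boundaries of the regions, the arcs
between distinct regions, and the layers. It only grows during the
construction. Its degrees are bounded, and $|VH|/k$ is moderate by
Lemma~\ref{lm:sparse}. Expanding the wires maps each subgraph of $H$ to its
\emph{image} in $G$. A vertex of $G$ occurs at most once in each layer, so
\begin{equation}\label{eq:two}
\text{images of vertex-disjoint subgraphs of $H$ have congestion at most $2$.}
\end{equation}

Attach to $H$, along $\partial Q$, a copy of $G[Q]$ for each non-closed region
$Q$. On the resulting digraph we maintain a positive, moderate, integer
circulation $y$, starting from $x$. The construction has a bounded number of
stages. At the start of each stage we multiply $y$ by a moderate even number.
This number is chosen so that the moderate functions added to $y$ or to $y/2$
in that stage leave them positive.

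Let $A,B$ be multisets in $\partial Q$ of equal size, with moderate
multiplicities. As $Q$ is linked, the max-flow min-cut theorem gives a moderate
integer function $f$ on $G[Q]$, of any signs, with $\dv f=\one_A-\one_B$. We
call it a \emph{transfer}. An \emph{$A$--$B$ linkage} is a family of undirected
paths in $H$, of moderate congestion, that pairs off $A$ with $B$.

Suppose that the two layers of $Q$ carry moderate flows whose divergences
differ by $2(\one_A-\one_B)$. Then half of their difference is a transfer
inside $H$, and so there is an $A$--$B$ linkage. This justifies (O1) and (O3)
below.
\begin{enumerate}
\item[(O1)] For open $Q$, replace $y$ on $G[Q]$ by sparse versions of $y/2-f$
and $y/2+f$. This closes $Q$ and gives an $A$--$B$ linkage.
\item[(O2)] For open $Q$, replace one half of $y$ on $G[Q]$ by its sparse
version, and leave the other half on $G[Q]$. This makes $Q$ half-open.
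\end{enumerate}

A \emph{link} between two or more regions is a large family of weakly connected
subgraphs of $H$, of moderate congestion, each having a designated \emph{end}
in the boundary of each of these regions. We discard members freely to make
links equal in size. A \emph{ring} is a cyclic sequence of distinct non-closed
regions with links of equal size between consecutive ones. Send a unit from end
to end along each member of each link. In each $G[Q]$, join the arriving ends
to the departing ones by a transfer. This gives a moderate integer circulation
$F$, the \emph{circulation of the ring}.
\begin{enumerate}
\item[(O3)] Add $2F$ to $y$, and close each half-open region $Q$ of the ring by
replacing $y$ on $G[Q]$ by its sparse version. In each such $Q$, this gives a
linkage between the ends of its two links.
\end{enumerate}
Here we use that, between (O2) and (O3), $y$ will change on $G[Q]$ only by
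scaling. So the first layer supports a flow whose divergence is that of $y$ on
$G[Q]$ just before $2F$ is added.

\subsection{Basic step: three regions}

Operation (O1) produces only paths, whereas we need links that branch. We
obtain them from a long ring.

Among the three children of $VG$, some two together contain at least a third of
the terminal pairs. Let $W$ be their union.

\begin{lemma}\label{lm:ring}
One can reach a state in which the non-closed regions are open and form a ring
$Q_0=W,Q_1,\dots,Q_q$. Here $q\ge L(4L+1)$, and $Q_1,\dots,Q_q$ are sets of
depth $1+h_1$ in the hierarchy.
\end{lemma}

\begin{proof}
Start with the ring formed by $W$ and the third child, both links consisting of
arcs between them. Keep only as many members as the minimum number of arcs
between siblings in the hierarchy. Repeat the following $h_1$ times, for every
region $Q\ne W$ of the ring.

In each of the two links at $Q$, keep a third of the members, with ends in a
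single child of $Q$. If the two children are different, replace $Q$ by its
three children in a row, linked by arcs between siblings.

Suppose that both are the same child $Q'$, and that each link has $\lambda$
members. Apply (O1) to $Q'$. Let $A$ consist of the $2\lambda$ ends, and let
$B$ consist of the ends in $Q'$ of $\lambda$ arcs joining $Q'$ to each of its
siblings. The linkage extends at least half of the first link to one sibling,
and as many members of the second link to the other. Replace $Q$ by these two
siblings, linked by arcs between them.

Each repetition at least doubles the number of ring regions other than $W$ and
divides the link sizes by a constant. The members of a link end in distinct
arcs, so all the multisets $A,B$ have bounded multiplicities. Thus the whole
procedure is a single stage, and the congestion stays moderate.
\end{proof}

\begin{lemma}\label{lm:tripod}
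One can change $y$ so that the following holds for each $i=1,\dots,q-1$. There
is an index $z_i\notin\{i,i+1\}$ such that a suitable application of {\rm(O2)}
to $Q_i$ gives a link between $Q_i$, $Q_{i+1}$ and $Q_{z_i}$.
\end{lemma}

\begin{proof}
Let the links of the ring have size $\lambda$, and let $F$ be its circulation.
Scale $y$ so that $y+2jF>0$ for $j=0,\dots,q$. Let $\rho$ be a moderate bound
on all these functions and on the congestion of the links.

Fix $i$. Let $Y$ be the union of the boundaries of the ring regions other than
$Q_i,Q_{i+1}$. Put $\eta:=\lambda/(100\rho|\partial Q_i|)$; then $1/\eta$ is
moderate. Choose $\Omega\subseteq VH-Y$ minimizing
$d_H(\Omega)-\eta|\Omega\cap\partial Q_i|$. Comparison with the empty set gives
\begin{equation}\label{eq:omega}
\rho\,d_H(\Omega)\le\lambda/100.
\end{equation}
Put $J:=\partial Q_i-\Omega$. For $X\subseteq VH-Y$ we have
$d_H(X)\ge d_H(X\cup\Omega)-d_H(\Omega)\ge\eta|X\cap J|$. So all vertices of
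$J$ can be joined to $Y$ by undirected paths in $H$ of moderate congestion. It
therefore suffices to find $\lambda/4$ paths of moderate congestion between $J$
and $\partial Q_{i+1}$. Indeed, we can extend them to $Y$ and keep those that
reach the most frequent region.

If at least half of the link from $Q_i$ to $Q_{i+1}$ starts in $J$, we are
done. Suppose not. For a circulation $g$, let $\varphi_i(g)$ be the total
divergence on $\Omega\cap\partial Q_i$ of the restriction of $g$ to $H$. The
link arriving at $Q_i$ starts in $Y$. By \eqref{eq:omega}, at most
$\lambda/100$ of its members end in $\Omega$. Hence
$\varphi_i(F)\ge\lambda/3$, and $|\varphi_i(y+2jF)|<\lambda/3$ for at most one
$j$. Choose $j$ that is exceptional for no $i$, and replace $y$ by $y+2jF$.

Take a sparse version of $y$ on $G[Q_i]$; its support will be the layer in
(O2). Let $g$ consist of this flow and of $y$ on the arcs of the old $H$ with
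both ends in $\Omega$. The divergence of $g$ sums to $\varphi_i(y)$ on $J$.
Outside $J\cup\partial Q_{i+1}$, divergence arises only from the arcs of $H$
with one end in $\Omega$. By \eqref{eq:omega}, its absolute values there sum to
at most $\lambda/100$. So a decomposition of $g$ into unit paths and cycles has
at least $\lambda/3-\lambda/100$ paths between $J$ and $\partial Q_{i+1}$.
Their congestion is moderate because $g$ is.
\end{proof}

\subsection{Aggregation}

\begin{lemma}\label{lm:H}
All regions can be closed so that, for a large set $T'\subseteq T$ consisting
of terminal pairs and a moderate $\rho$, the digraph $H$ satisfies
$$
\rho\,|\dout(X)|\ge\min\{|T'\cap X|,|T'-X|\}\qquad\text{for all }X\subseteq VH.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a trunk.} We construct distinct open regions
$U_0=W,U_1,\dots,U_m$ with links between consecutive ones. Moreover, $L$ of
these links, other than the first, will have ends in a third region, called the
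\emph{leg} of the link. No leg is among $U_1,\dots,U_m$. Each leg is open, or
else is half-open and serves only one link.

Take $L$ disjoint \emph{windows} of $4L+1$ consecutive indices in
$\{1,\dots,q\}$. We consider only the indices $i$ at the $2L$ even positions of
a window. There are two cases.

Suppose that each window has such an $i$ with $z_i$ in the same window. Choose
one per window, apply (O2) to $Q_i$, and shorten the ring by the link of
Lemma~\ref{lm:tripod}. If $z_i<i$, it leads from $Q_{z_i}$ to $Q_{i+1}$, with
leg $Q_i$. If $z_i>i+1$, it leads from $Q_i$ to $Q_{z_i}$, with leg $Q_{i+1}$.

Otherwise some window has all its $2L$ indices $z_i$ outside it. Apply (O2) to
these $Q_i$. Replace the link from $Q_i$ to $Q_{i+1}$ by that of
Lemma~\ref{lm:tripod}, with leg $Q_{z_i}$.

In both cases apply (O3) to the new ring. At each region that gets closed, the
linkage merges the two links into one, which keeps its leg. In the first case,
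the trunk is the ring without its last link. In the second case, one of the two
parts of the ring strictly between $W$ and the window contains at most $L$ of
the $2L$ legs, counted with multiplicity. The trunk runs from $W$ along this
part and through the window, and we keep $L$ of the other legs.

From now on we also regard $W$ as the leg of the first link.

\smallskip
\emph{Step 2: private legs.} Let an open region $Z$ be the leg of
$\ell\le L+1$ links. We divide it into a \emph{hub} and \emph{leaves}. At
first, the hub is one child of $Z$ and the leaves are the other two. For $Z=W$,
its two constituents are the hub and the leaf. Then we repeatedly split every
leaf. The child with the most arcs to the hub joins the hub, and the other two
children become leaves. Within $h_2$ levels we get $10\ell(\ell+1)$ leaves, all
adjacent to the hub.

Consider the $\ell$ multisets of ends in $Z$ and, if $Z=W$, the set of
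terminals whose pairs lie in $W$. Among $10(\ell+1)$ disjoint groups of $\ell$
leaves, some group contains at most a tenth of each of these. Keep this group,
and add the other leaves to the hub. The hub is linked.

Choose a large $\lambda$ such that each link has $\lambda$ ends in the hub and
each leaf is joined to the hub by $2\lambda$ arcs. If $Z=W$, choose a large
number $\lambda_0\le\lambda/2$ of terminals in the hub, forming pairs.
Otherwise put $\lambda_0:=0$. Apply (O1) to the hub. Let $A$ consist of these
terminals and of $\lambda$ ends from each link. Let $B$ consist of the hub ends
of $\lambda$ arcs for each leaf, with $\lambda_0$ more for the first leaf.

Say that a link \emph{reaches} a leaf if at least $\lambda/(4\ell^2)$ of its
members get extended to it. Any $j$ links reach at least $j$ leaves, since
$(j-1)\lambda+\lambda_0+\lambda/4<j\lambda$. By Hall's theorem, each link can
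be given its own leaf as a new leg; we keep only the members extended to that
leaf. For $Z=W$, the chosen terminals are joined to leaves as well. A large
number of their pairs use the same one or two leaves, which we call
\emph{special}.

After this has been done for all $Z$, there are $L+1$ distinct legs.

\smallskip
\emph{Step 3: tokens.} Keep exactly $p$ members in each link of the trunk,
where $p\le k$ is large and even. Apply (O1) to $U_1,\dots,U_{m-1}$, each time
joining the ends of the two links. This assembles the members into $p$ weakly
connected subgraphs of $H$, called \emph{tokens}. They have moderate
congestion, and each has an end in every leg.

Let $T'$ be a large set of at most $p$ terminals that consists of pairs joined
to the special legs. By (O1) in each special leg, attach the paths of the
terminals of $T'$ arriving there to distinct tokens. We count these paths as
parts of the tokens. Each token is assigned at most two terminals.

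\smallskip
\emph{Step 4: the game.} At least $2r$ legs remain. Make them all half-open,
and play the game (F1) on the tokens. For a bisection, take two unused legs.
They form a ring whose two links are the two halves of the bisection.
Operation (O3) gives a linkage between the halves, and we take it as the
opponent's matching. The $r$ circulations add up to a moderate function, and
they avoid the layers created during the game. So the game is a single stage.
Finally, close all remaining regions arbitrarily.

Let $X\subseteq VH$. The number of tokens and matching paths split by $X$ is at
most a moderate multiple of $d_H(X)$. Hence so is the number of matching edges
leaving the set of tokens that lie inside $X$. By (F1), so is the size of this
set or of its complement, and therefore so is $\min\{|T'\cap X|,|T'-X|\}$. Now
$y$ is a positive integer circulation on $H$, so $d_H(X)\le2y(\dout(X))$. Since
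$y$ is moderate, the lemma follows.
\end{proof}

\subsection{Routing}

Apply (F2) to $H$ and $T'$. For $s\in T'$, choose $u\in T'$ uniformly at
random. Let $B_s$ be the union of an $s$--$u$ path and a $u$--$s$ path, drawn
from the multiflow. Put $a_s(v):=\Pr[v\in B_s]$. Then $\sum_sa_s(v)\le\rho$ for
all $v\in VH$ and some moderate $\rho$. A \emph{connection} of $s$ and $s'$ is
a random subgraph $B_s\cup B_{s'}$ drawn with a common $u$. It is strongly
connected. Different connections are drawn independently.

We need the following \emph{thinning}. Consider a large family of nonnegative
vectors on $VH$ whose sum has moderate entries, and a constant $\eta>0$. Then
there is a large subfamily in which each vector has inner product at most
$\eta$ with the sum of the others. Indeed, as $|VH|/k$ is moderate, all the
inner products add up to a moderate multiple of the size of the family. Keep
each vector with a suitable probability whose inverse is moderate, and discard
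the vectors that violate the bound.

\medskip\noindent{\bf Proof of Theorem~\ref{th:main}}~
(i) Thin the vectors $a_s$ with $\eta=1/32$, and let $S$ be the set of
remaining terminals. Order each $S_i$, and draw a connection for every two
consecutive terminals. The bad events are that two connections from different
sets meet. Each terminal is used by at most two connections. So the events
involving a given connection have total probability at most $4\eta=1/8$. By
(F3), the sets $S_i$ lie in vertex-disjoint strongly connected subgraphs of
$H$. Now apply \eqref{eq:two}.

(ii) Argue in the same way with the vectors $a_s+a_t$ of the pairs in $T'$.

(iii) Put $b:=16\rho|VH|/|T'|$. A \emph{contact} consists of terminals
$s,s'\in T'$ and strongly connected subgraphs $B\ni s$, $B'\ni s'$ of $H$, with
at most $b$ vertices each, such that the images of $B$ and $B'$ intersect and
\begin{equation}\label{eq:contact}
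\langle\one_B+a_s,\ \one_{B'}+a_{s'}\rangle\le1/100.
\end{equation}
In particular, $B$ and $B'$ are disjoint in $H$. Take a maximal collection of
contacts whose subgraphs are pairwise disjoint. We construct $t$ subgraphs,
with $t^2$ large.

Suppose that the collection has at least $|T'|/(32b\rho)$ contacts. Thin their
vectors $\one_B+\one_{B'}+a_s+a_{s'}$ with $\eta=1/100$. Assign a separate
contact to each pair $i<j$ in $\{1,\dots,t\}$, giving $(s,B)$ to $i$ and
$(s',B')$ to $j$. Join the terminals of each index by connections as in (i).
The bad events are that a connection meets a connection or a subgraph $B$ of
another index. For a given connection, their total probability is at most
$8/100$. By (F3), we get $t$ disjoint strongly connected subgraphs of $H$.
Their images pairwise intersect, and \eqref{eq:two} applies.

Now suppose that the collection is smaller. Call $B_s$ \emph{spoiled} if it has
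more than $b$ vertices or meets a subgraph of the collection. On average over
$s$, this has probability at most $1/8$. So it has probability at most $1/4$
for at least half of the terminals. Thin their vectors $a_s$ with
$\eta=10^{-6}$. Assign a separate terminal to each pair $i<j$. For each $i$,
list the terminals of the pairs containing $i$, alternating with private
terminals. Join consecutive ones by connections, each conditioned on neither
half being spoiled. This condition has probability at least $1/2$.

The bad events are that two connections with no common terminal have
intersecting images. By maximality, unspoiled $B_s,B_{s'}$ with intersecting
images violate \eqref{eq:contact}. By Markov's inequality, this has conditional
probability at most $1600\langle a_s,a_{s'}\rangle$. Each terminal is used by
at most four connections, so (F3) applies. Then the connections whose images
contain a given vertex pairwise share a terminal. The connections form a
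bipartite graph on the terminals, so these all share the same terminal. Hence
they belong to at most two indices. The $t$ unions of images are as required.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:gap}}~
We may assume that $\tau$ exceeds a suitable constant. In an optimal solution,
the round trips of one pair have total weight at most $1$. Independently for
each pair, pick at most one round trip, using the weights as probabilities. By
Chernoff's bound, with positive probability we get at least $\tau/2$ round
trips of congestion at most $g=O(\log n)$. Greedily keep at least $\tau/(4g)$
of them whose terminal pairs are disjoint. Put
$\gamma:=\lceil2g(1+2\log n)\rceil$.

Suppose that the terminals of a family of these round trips are not
$\gamma$-well-linked in its union. By the max-flow min-cut theorem, the
vertices of the union have a partition $(X,O,Y)$, with no arc from $X$ to $Y$,
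such that both $X\cup O$ and $Y\cup O$ contain more than $\gamma|O|$ terminals.
Discard the at most $g|O|$ round trips meeting $O$. The others form two
families, one inside $X$ and one inside $Y$. If the smaller family has $q$
members, then $\gamma|O|<2(q+g|O|)$. So $q\ge1$, and at most $q/(2\log n)$
round trips were discarded. Charge them to the smaller family, and recurse on
both families.

Each round trip is charged at most $\log n$ times, so at least half of them
survive. The final families have vertex-disjoint unions, in which their
terminals are $\gamma$-well-linked. Keep each family that has one member, and
apply Theorem~\ref{th:main}(ii) to each of the others. \qed

\end{document}
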